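# The Pass–Cost Tradeoff of Minimum Cost Coverage and Revenue Thresholds in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Minimum cost Submodular Cover when the data defining the objective are streamed and the memory is nearly linear in the number $n$ of elements and users. The objective is a sum of concave functions of linear loads, which includes coverage and revenue. Costs and weights are polynomially bounded integers, and $\epsilon$ and the number $p$ of passes are fixed. Let $\beta_r=r(\epsilon^{-1/r}-1)$, where $r=p+1$ if each element arrives together with its data and $r=p$ if the data arrive in arbitrary order. We prove that the best cost ratio for reaching a $1-\epsilon$ fraction of the threshold lies between $\beta_r$ and $\beta_r+1$, and equals $\beta_r$ when $\epsilon\le 3^{-r}$. The lower bound holds for coverage, even with $n^{1+\gamma}$ bits for some $\gamma>0$. For small $\epsilon$, improving on the order $\epsilon^{-1/(p+1)}$ requires $\Omega(n^{1+1/p})$ bits. Unequal costs cause these barriers: with unit costs, one pass gives a ratio arbitrarily close to one.

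**Keywords:** Submodular Cover, Streaming Algorithm, Budgeted Coverage, Pointer Chasing

## 1 Introduction

In the Minimum cost Submodular Cover problem (MSC), we are given a monotone submodular function $f$ on a ground set $V$, additive costs $c$ and a threshold $T$. We seek a cheapest set $S$ with $f(S)\ge T$. Tran, Pham, Trung and Nguyen [14] gave a $(1/\epsilon,1-\epsilon)$-bicriteria algorithm with $O(\epsilon^{-1}\log(|V|/\epsilon))$ passes and $O(|V|)$ memory, and asked how to lower the cost further.

With that much memory and a value oracle, an algorithm can store $V$ and work offline. The large object is the data behind the oracle. In both applications of [14], Coverage Threshold and Revenue Threshold, the objective has the form

$$f(S)=\sum_{u\in U}\phi_u\Big(\sum_{v\in S}w_{uv}\Big),\tag{1}$$

where $U$ is a set of users and each $\phi_u$ is concave. There are $n=|V|+|U|$ elements and users, but up to $\Theta(n^2)$ nonzero weights, or *edges*. We therefore ask what $p$ passes over the edges can achieve with $\tilde O(n)$ memory.

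For coverage with unit costs, the sketch of Bateni, Esfandiari and Mirrokni [2] and exhaustive search give cost ratio $1+\delta$ in one pass. For general costs, Chakrabarti and Wirth [3] obtain $8p\epsilon^{-1/p}$ when each element arrives with all its edges. Their lower bound needs memory smaller than $|V|$. It thus leaves open whether near-linear memory makes general costs as easy as unit costs.

We show that it does not, and determine the tradeoff. In a *set stream* the edges of each element are consecutive, and in an *edge stream* their order is arbitrary. Put

$$\beta_r(\epsilon)=r(\epsilon^{-1/r}-1),\qquad r=\begin{cases}p+1&\text{for set streams},\\ p&\text{for edge streams}.\end{cases}\tag{2}$$

**Our contributions**, for fixed $p,\epsilon,\delta$ and polynomially bounded integer costs and weights, are the following.

- We give a randomized $p$-pass algorithm for all objectives (1), with $\tilde O(n)$ memory and polynomial time. Its cost ratio is $\beta_r+\delta$ for $\epsilon\le3^{-r}$, and at most one more for other $\epsilon$ (Theorem 1). For $\epsilon\le1/9$, one pass over a set stream gives ratio $2/\sqrt\epsilon-2+\delta$.
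- We prove that ratio $\beta_r-\delta$ is impossible for coverage, even with unlimited time and $n^{1+\gamma}$ bits, for some $\gamma>0$ (Theorem 2). For $\epsilon\le3^{-(p+1)}$, grouping the edges by element is therefore worth exactly one pass.
- For $\epsilon\le2^{-(p+2)}$, ratio $\epsilon^{-1/(p+1)}/(12(p+2))$ needs $\Omega(n^{1+1/p})$ bits (Theorem 3). In particular, for small $\epsilon$, matching the greedy ratio $O(\log(1/\epsilon))$ in one pass needs $\Omega(n^2)$ bits.
- For Budgeted Maximum Coverage, no ratio above $1-(r/(r+1))^r$ is possible in near-linear memory. This value is approached when all costs are small relative to the budget (Corollary 1). It is $5/9$ for one pass over a set stream.

Both directions rest on one observation. A solution contains many cheap elements but few expensive ones, so a sketch can describe cheap elements finely and expensive elements only coarsely. This suffices to simulate one threshold scan, in increasing order of cost, after a pass has ended. A set stream also allows an exact scan during the first pass. The lower bound hides the right choice of cheap elements in the fine structure of expensive ones, and reveals only later which expensive elements matter.

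**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Works

Wolsey [15] analyzed the greedy algorithm for MSC. Streaming algorithms with a value oracle were given for unit costs by Norouzi-Fard et al. [11], for non-monotone functions by Crawford [4], and for monotone functions with general costs in [14].

For maximization under a cardinality constraint, $p$ passes with geometric thresholds give ratio $1-(p/(p+1))^p$ [12], and $1/2$ is optimal for one pass with small memory [6]. Hajiaghayi, Mittal and Monemizadeh [7] recently obtained $1/2-\epsilon$ in one pass under a knapsack constraint. They also showed that $p$ passes with small memory and polynomially many queries fall $\Omega(1/p)$ short of $1-1/e$. These lower bounds concern memory smaller than the ground set.

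For explicit set systems, Emek and Rosén [5] gave an $O(1/\epsilon)$-approximate weighted partial cover in one pass, and [3] extended it to $p$ passes. Both use only $\tilde O(|U|)$ memory. Bateni et al. [2] and McGregor and Vu [9] obtained $1-1/e-\epsilon$ for unit-cost maximum coverage in one pass with $\tilde O(|V|)$ memory. For the budgeted problem, [9] gives $1/3-\epsilon$ with $\tilde O(n)$ memory. Assadi and Sundaresan [1] proved nearly tight superlinear multi-pass bounds for covering *all* users at unit costs. By [2], such bounds cannot extend to constant $\epsilon$ at unit costs.

We use several ideas from this literature. Our thresholds follow [3,12], and our sketch adapts the sampling and degree truncation of [2]. Its random initial set generalizes the set of negligible-cost elements in [13,14]. Enumerating a few expensive elements is a standard knapsack device [8]. Chains of indistinguishable sets appear in [6], nested hard instances in [3,7], and layered reductions from pointer chasing in [1]. Lemma 4 is a variant of the pointer-chasing argument of [10,16]. The main new ingredients are the scan through independent sketches of decreasing resolution, and hard instances that tie each step of a chain to its own cost scale.

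## 3 Preliminaries

Each $\phi_u:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ in (1) is nondecreasing and concave, with $\phi_u(0)=0$. *Coverage* has unit weights and $\phi_u(y)=\min\{1,y\}$. *Revenue* has $\phi_u(y)=y^{\alpha_u}$ with $0<\alpha_u<1$. Costs and edge weights are positive integers bounded by a fixed polynomial in $n$, and absent edges have weight zero.

We assume $0<T\le f(V)$ and write $f(X|S)=f(S\cup X)-f(S)$. Let $O$ be an optimal solution, $\mathsf{opt}=c(O)$, and $c_{max}$ the largest cost. A set $S$ is an **$(x,y)$-bicriteria approximation** if $c(S)\le x\cdot\mathsf{opt}$ and $f(S)\ge yT$.

**Streaming algorithm.** The algorithm knows $V,U,T$ and can evaluate each $\phi_u$, but has no oracle for $f$. Every edge appears once per pass, with its weight and the cost of its element. The order is fixed in advance, and the output is held in memory at the end. The upper bound counts a number as one word; for coverage, words of polylogarithmic length suffice. The lower bounds count bits and allow the costs to be known in advance.

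Throughout, $p\ge1$, $\epsilon\in(0,1)$ and $\delta>0$ are constants, $n$ is large, and $r$ is given by (2). The notation $\tilde O$ hides powers of $\log n$.

## 4 Proposed Algorithm

**Algorithm description.** Scale $f$ so that $T=1$, and let $g=\min\{f,1\}$. We call $1-g(S)$ the *deficit* of $S$. Replace each $\phi_u$ by $\min\{\phi_u,1\}$. In each pass keep a running total of $f(\{v\})$ for every $v$, and ignore further edges of $v$ once the total reaches $1$. These steps leave $g$ unchanged and ensure $f(\{v\})\le2$.

Let $\eta<\epsilon/6$ be a small constant with $1/\eta$ an integer. In this section put

$$\rho=(\epsilon-3\eta)^{1/r},\qquad b=1/\rho-1.$$

A *run* receives a guess $B$ for $\mathsf{opt}$ and discards the elements of cost above $B$. The others form the classes $V_j=\{v:2^j\le c(v)<2^{j+1}\}$, for $1\le2^j\le B$. Let $L=O(\log n)$ bound the number of classes, and put

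$$k_j=\min\{n,B/2^j\},\quad \mu=\frac{\eta}{6L},\quad q=\lceil2/\mu^2\rceil,\quad K=C\mu^{-2}\log n,$$

where $C$ is a sufficiently large constant depending on $\epsilon$ and $\eta$. A *seed* is a random set $Z$ that contains each remaining $v$ independently with probability $\min\{1,\eta B/(nc(v))\}$. Membership is drawn when $v$ is first seen. Note that $\mathbb E\,c(Z)\le\eta B$.

*The sketch.* Interpolate each $\phi_u$ linearly between $0,1,1+\mu,(1+\mu)^2,\dots$, continuing just past the largest possible load, and keep it constant afterwards. At every possible load the interpolant lies between $(1-\mu)\phi_u$ and $\phi_u$. By concavity it is a nonnegative combination of functions $\min\{1,y/\theta\}$. Hence

$$(1-\mu)f(X)\le\sum_e\nu_e\min\Big\{1,\sum_{v\in X}\omega_{ev}\Big\}\le f(X).\tag{3}$$

There are $\tilde O(n)$ terms $e$. Each belongs to one user $u$, has $0\le\nu_e\le1$, and has $\omega_{ev}$ equal to a known multiple of $w_{uv}$.

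Let $\operatorname{rd}(y)$ be $y$ rounded randomly to a neighboring integer, with mean $y$. All roundings are independent. In $\mathrm{Sketch}(R,V',k)$, term $e$ receives $\operatorname{rd}(Kk\nu_e)$ *probes*, and each of its probes $i$ gives element $v$ the number $\xi_{iv}=\operatorname{rd}(q\omega_{ev})$. Define

$$\hat f(X)=\frac1{Kk}\sum_i\min\Big\{1,\frac1q\sum_{v\in X}\xi_{iv}\Big\},\qquad \hat g=\min\{\hat f,1\}.$$

Both functions are monotone and submodular, and neither depends on $R$.

The sketch stores the number of probes of each term. As the edges arrive, it stores the *entries* $(i,v,\xi_{iv})$ with $\xi_{iv}\ge1$ and $v\in R\cup V'$. A probe is closed, and stores nothing more, once it has $q$ entries from $R$. A closed probe is saturated by $R$. Therefore the entries determine $\hat g(X)$ whenever $R\subseteq X\subseteq R\cup V'$.

*The sweep.* Given a sketch $\hat g_j$ for each class, $\mathrm{Sweep}(R,\tau,h)$ starts with $S=R$. For $j=0,1,\dots$ it examines each $v\in V_j$ with $c(v)\le h$, and adds $v$ to $S$ if $\hat g_j(v|S)\ge\tau c(v)$. It does not read the stream.

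---

**Algorithm 1:** One run with guess $B$

1. In the first pass, draw a seed $Z^*$ and build $\hat g_*=\mathrm{Sketch}(Z^*,\bigcup_jV_j,1)$. Set $S^0=\emptyset$.
2. For stage $s=1,\dots,r$, with $\tau_s=\rho^s/B$:
   - If $s=1$ and the input is a set stream, scan it and add $v$ to the current set $S$ whenever $g(v|S)\ge\tau_1c(v)$. Call the result $S^1$.
   - Otherwise draw a fresh seed $Z$ and set $R=S^{s-1}\cup Z$. In one pass build $\hat g_j=\mathrm{Sketch}(R,V_0\cup\dots\cup V_j,k_j)$ for all $j$, with independent probes. Set $S^s=\mathrm{Sweep}(R,\tau_s,B)$.
3. With the set $R$ and the sketches of stage $r$, perform the *side sweeps* $\mathrm{Sweep}(R,\tau_r/\sigma,\eta B)$ for $\sigma=\eta,2\eta,\dots,1$.
4. A *candidate* is $Z^*\cup P\cup F$, where $P$ is any set held during steps 2–3 and $F$ consists of at most $1/\eta$ undiscarded elements. Return the cheapest candidate with $\hat g_*\ge1-\epsilon+\eta$, if there is one.

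---

In a set stream, stages 1 and 2 share the first pass. We keep the loads of the current set, buffer the edges of the arriving element $v$, and decide whether $v\in S^1$. Its membership in $R$ is then known, and we feed its edges to the sketches. Thus a run uses $p$ passes in either model.

The full algorithm performs $O(\log n)$ independent runs in parallel for each of the $O(\log n)$ powers $B$ of $1+\eta$ in the possible range of $\mathsf{opt}$. It abandons any run that exceeds a suitable $\tilde O(n)$ memory limit, and outputs the cheapest set returned.

**Theoretical Analysis.** The guarantees are as follows.

**Theorem 1.** *For every objective (1) and sufficiently small $\eta$, the algorithm makes $p$ passes, uses $\tilde O(n)$ memory and takes polynomial time. With probability at least $1-1/n$, it returns $S$ with $f(S)\ge(1-\epsilon)T$ and*

- *(a) $c(S)\le(\beta_r(\epsilon)+\delta)\mathsf{opt}+\min\{c_{max},\mathsf{opt}\}$;*
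- *(b) $c(S)\le(\beta_r(\epsilon)+\delta)\mathsf{opt}$, if $\epsilon\le3^{-r}$.*

We first prove three lemmas.

**Lemma 1.** *After preprocessing, $f(X)\le1+3c(X)/\mathsf{opt}$ for every $X$.*

*Proof.* Split $X$ into groups, closing a group as soon as its cost reaches $\mathsf{opt}$. A set cheaper than $\mathsf{opt}$ has value below $1$. So each of the at most $c(X)/\mathsf{opt}$ closed groups has value below $3$, and the remainder has value below $1$. Subadditivity gives the claim. □

**Lemma 2.** *Consider $\mathrm{Sketch}(R,V',k)$ with $1\le k\le n$.*

- *(i) For every fixed $X$, $\Pr[|\hat g(X)-g(X)|>3\mu]\le2e^{-\mu^2Kk/3}$.*
- *(ii) Let $R=S\cup Z$ for a fixed set $S$ and a seed $Z$, and suppose $c(v)\le2B/k$ on $V'$. The expected number of entries is $\tilde O(n)\cdot(1+(c(S)+B)/\mathsf{opt})$.*

*Proof.* (i) For a probe $i$ of term $e$, put $y=\sum_{v\in X}\omega_{ev}$ and $\hat y=q^{-1}\sum_{v\in X}\xi_{iv}$. Then $\hat y$ has mean $y$ and variance at most $y/q$.

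If $y\ge1/2$, we have $\min\{1,\hat y\}\ge\min\{1,y\}(1-|\hat y-y|/y)$ and $\mathbb E|\hat y-y|/y\le\sqrt{2/q}\le\mu$. If $y<1/2$, we have $\min\{1,\hat y\}\ge\hat y-(\hat y-y)^2$, whose mean is at least $(1-1/q)y$. Together with Jensen's inequality and (3), this gives

$$(1-2\mu)f(X)\le\mathbb E\hat f(X)\le f(X).$$

The variable $\hat f(X)$ is a sum of independent variables in $[0,1/(Kk)]$, one for each possible probe. If its mean is at most $1$, apply the Chernoff bound with additive error $\mu$. Otherwise apply the lower-tail bound with relative error $\mu$. This proves (i).

(ii) Fix the probes and all $\xi_{iv}$. Whether a probe is open when the edge of $v$ arrives depends only on the membership of other elements in $R$. Each $v\in V'$ lies in $R$ with probability at least $\eta k/(2n)$. So the expected number of entries from $V'$ is at most $2n/(\eta k)$ times the expected number from $R$.

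Probe $i$ has at most $\min\{q,\sum_{v\in R}\xi_{iv}\}$ entries from $R$, for a total of at most $qKk\hat f(R)$. The expected number of entries is therefore at most

$$\Big(1+\frac{2n}{\eta k}\Big)qKk\,\mathbb Ef(R)=\tilde O(n)\,\mathbb Ef(R).$$

Now apply Lemma 1. □

**Lemma 3.** *Let $B\ge\mathsf{opt}$, $\tau\ge\rho^r/B$ and $O'=\{v\in O:c(v)\le h\}$. With probability at least $1-1/n$, every set $P$ held by $\mathrm{Sweep}(R,\tau,h)$ and its final set $S$ satisfy*

$$\tau c(P\setminus R)\le g(P)-g(R)+\eta,\qquad g(O'|S)\le\tau c(O')+\eta.\tag{4}$$

*Proof.* Let $S_j$ be the set after class $j$, with $S_{-1}=R$. Each addition in class $j$ raises $\hat g_j\le1$ by at least $\tau2^j$, so there are at most $\rho^{-r}k_j$ additions. Also $|O\cap V_j|\le k_j$.

The set $S_{j-1}$ is determined by $R$ and the earlier sketches, so it is independent of $\hat g_j$. Apply Lemma 2(i) to all sets $S_{j-1}\cup Y$ with $Y\subseteq V_j$ and $|Y|\le2\rho^{-r}k_j$. There are $n^{O(k_j)}$ such sets. For large $C$, with probability at least $1-1/n$, all these estimates in all classes have error at most $3\mu$.

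Consequently, any initial part of the additions in class $j$ raises $g$ by at least $\tau$ times its cost, minus $6\mu$. Submodularity of $\hat g_j$ and the selection rule give $\hat g_j(O'\cap V_j|S_j)\le\tau c(O'\cap V_j)$. Hence

$$g(O'\cap V_j|S)\le g(O'\cap V_j|S_j)\le\tau c(O'\cap V_j)+6\mu.$$

Summing both statements over the classes proves (4). □

The exact scan of a set stream satisfies (4) as well, with $R=\emptyset$ and no error term.

*Proof of Theorem 1.* A run has $n^{O(1/\eta)}$ candidates, and they are independent of $\hat g_*$. By Lemma 2(i), with probability at least $1-n^{-2}$, all candidates of all runs are estimated within $\eta$. Then every returned set has $g\ge1-\epsilon$. Conversely, every candidate with deficit at most $\rho^r+\eta=\epsilon-2\eta$ passes the test in step 4. It remains to find a cheap candidate of this kind.

**Approximation guarantees.** Consider a run with $\mathsf{opt}\le B\le(1+\eta)\mathsf{opt}$, and ignore its memory limit for now. With probability at least $0.8$, its seeds have total cost at most $10(r+1)\eta B$ and all its sweeps satisfy (4). Assume this event. The constants in $O(\eta)$ below depend only on $r$ and $\epsilon$.

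Let $a_s$ be the deficit of $S^s$. Then $a_0=1$, and (4) gives $a_s=g(O|S^s)\le\rho^s+\eta$. If a set $P$ held in stage $s$ has deficit $a$, then

$$\begin{aligned}\frac{c(P)}B&\le\sum_{i=1}^{s-1}\frac{a_{i-1}-a_i}{\rho^i}+\frac{a_{s-1}-a}{\rho^s}+O(\eta)\\&=\frac1\rho+b\sum_{i=1}^{s-1}\frac{a_i}{\rho^i}-\frac a{\rho^s}+O(\eta)\ \le\ sb+1-\frac a{\rho^s}+O(\eta).\end{aligned}\tag{5}$$

For (a), let $P$ be the first set in step 2 with deficit at most $\rho^r+\eta$. Its predecessor has deficit above $\rho^r$. Since $1-\rho^{r-s}\le(r-s)b$, inequality (5) bounds the predecessor's cost by $(rb+O(\eta))B$. The set $P$ adds either a seed or one element of cost at most $\min\{c_{max},B\}$. As $rb=\beta_r(\epsilon)+O(\eta)$, the candidate $Z^*\cup P$ proves (a).

For (b), we have $b\ge2$. Put $x=a_{r-1}/\rho^{r-1}\le1+O(\eta)$. By (5),

$$c(S^{r-1})\le((r-1)b+1-x+O(\eta))B,$$

which also holds for $r=1$. If $x\le\rho$, the candidate $Z^*\cup S^{r-1}$ suffices. Assume $x>\rho$.

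Let $F=\{v\in O:c(v)>\eta B\}$, so that $|F|\le1/\eta$. Let $\sigma$ be the least positive multiple of $\eta$ with $c(O\setminus F)\le\sigma B$. Then $c(F)\le(1-\sigma+\eta)B$. In the side sweep for $\sigma$, let $P$ be the first set with deficit at most $\rho^r$, or the final set if there is none. In the latter case, (4) gives

$$1-g(P\cup F)\le g(O\setminus F\,|\,P)\le\rho^r+\eta.$$

So $Z^*\cup P\cup F$ passes the test in both cases. This sweep adds only elements of cost at most $\eta B$. Applying (4) to the predecessor of $P$ in the sweep, if there is one, gives $c(P\setminus S^{r-1})\le(\sigma(x/\rho-1)+O(\eta))B$. Up to $O(\eta)$, the candidate's cost divided by $B$ is thus at most

$$(r-1)b+1-x+\sigma\Big(\frac x\rho-1\Big)+1-\sigma=(r-1)b+\sigma xb+(1-\sigma)(2-x).$$

This is at most $rb+O(\eta)$, which proves (b).

**Complexities.** By (5), each stage starts with a set of cost $O(B)$ on the assumed event. Conditional on any such start, Lemma 2(ii) bounds the expected size of its sketches by $\tilde O(n)$. The same holds for $\hat g_*$. By Markov's inequality, a suitable $\tilde O(n)$ limit lowers the success probability by at most $0.1$. The $O(\log n)$ repetitions then give the stated probability.

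The sets held by the sweeps are stored as insertion orders, and candidates are enumerated one at a time. There are polynomially many probes and candidates, so the time is polynomial. □

## 5 Lower Bounds

Both theorems concern coverage with a constant number of distinct costs, each at most $n$. They apply to randomized algorithms with unlimited time and success probability at least $2/3$. Auxiliary symbols are local to this section.

**Theorem 2.** *For all $p\ge1$, $\epsilon\in(0,1)$ and $\delta>0$, there is $\gamma>0$ such that no $p$-pass algorithm with $O(n^{1+\gamma})$ bits is a $(\beta_r(\epsilon)-\delta,1-\epsilon)$-bicriteria approximation. Here $r=p+1$ for set streams and $r=p$ for edge streams.*

**Theorem 3.** *Fix $p\ge1$ and $0<\epsilon\le2^{-(p+2)}$. Every $p$-pass $\big(\frac{\epsilon^{-1/(p+1)}}{12(p+2)},1-\epsilon\big)$-bicriteria approximation uses $\Omega(n^{1+1/p})$ bits, even on set streams.*

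We begin with a communication lemma and prove the simpler Theorem 3 first. In both proofs the instance is random. We fix the algorithm's coins so that it succeeds with probability at least $2/3$ over the instance.

### 5.1 Pointer Chasing

Players $0,\dots,p$ hold independent uniformly random tables $\Pi_i:I_i\to\Lambda_i$. An independent random variable $x$, seen by no player, defines

$$Y_p=\Pi_p(\psi_p(x)),\qquad Y_i=\Pi_i(\psi_i(x,Y_{i+1}))\quad(i<p).$$

The maps $\psi_i$ are fixed. For $i<p$, assume that $\psi_i(x,y)$ is uniform on $I_i$ when $y$ is uniform on $\Lambda_{i+1}$ and independent of $x$. The players follow a deterministic blackboard protocol with $p$ rounds, speaking in the order $0,\dots,p$ in each. The transcript $M$ has $m$ bits.

**Lemma 4.** *For every list $\mathcal L\subseteq\Lambda_0$ determined by $(M,x)$,*

$$\Pr[Y_0\in\mathcal L]\le\frac{\mathbb E|\mathcal L|}{|\Lambda_0|}+\sum_{i<p}\sqrt{m/|I_i|}.$$

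*Proof.* Let $M_i$ be the transcript just before player $i$ speaks in round $p-i+1$, with $M_0=M$. Let $\Delta_i$ be the total variation distance between $(M_i,x,Y_i)$ and the same triple with $Y_i$ replaced by an independent uniform label. Player $p$ has not spoken in $M_p$, so $\Delta_p=0$.

Let $i<p$. Given any transcript prefix, the tables are independent. Player $i$ is silent between $M_{i+1}$ and $M_i$, so $\Pi_i$ has the same law given either prefix. Let $d(M_{i+1},\iota)$ be the distance from uniform of $\Pi_i(\iota)$ given $M_{i+1}$. Since $Y_{i+1}$ depends only on $x$ and the other tables,

$$\Delta_i\le\mathbb E\,d(M_{i+1},\psi_i(x,Y_{i+1}))\le\Delta_{i+1}+\frac1{|I_i|}\sum_{\iota\in I_i}\mathbb E\,d(M_{i+1},\iota).$$

The entries of $\Pi_i$ are independent, so their mutual informations with $M_{i+1}$ sum to at most $m$. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{m/|I_i|}$. Summing over $i$ bounds $\Delta_0$ and proves the lemma. □

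Suppose a stream consists of $p+1$ consecutive segments, the $i$th determined by $\Pi_i$. A $p$-pass algorithm with $s$ bits then gives such a protocol with $m=p(p+1)s$, and $M$ determines its output.

### 5.2 Proof of Theorem 3

Let $q\ge2$ be the largest power of two with $q^{p+1}\le1/(2\epsilon)$. Then $q\ge\epsilon^{-1/(p+1)}/3$. For a large integer $d$, put $Q=q^d$ and $N=Q^p$. A *site* is $x=(x_1,\dots,x_p)\in(\mathbb F_q^d)^p$, and $x_{>j}$ denotes $(x_{j+1},\dots,x_p)$. For $0\le j\le p$, let $\Lambda_j$ be the set of the $qQ^j$ affine maps from $(x_1,\dots,x_j)$ to $\mathbb F_q$. We write $y[x]$ for the value of $y$ at $x$.

Choose $Y_p\in\Lambda_p$ uniformly. For $j<p$, choose a uniform table $\Pi_j$ that maps pairs $(x_{>j},y)$ with $y\in\Lambda_{j+1}$ to $\Lambda_j$. It has $qNQ$ entries. At site $x$, define $Y_j=\Pi_j(x_{>j},Y_{j+1})$. This label depends only on $x_{>j}$.

The users are the tuples $(x,z_0,\dots,z_p)$ with $z_j\in\mathbb F_q$, and $T=q^{p+1}N$ is their number. Layer $j\in\{0,\dots,p\}$ has an element of cost $Q^j$ for each pair $(x_{>j},y)$ with $y\in\Lambda_j$. It covers the users with this value of $x_{>j}$ that satisfy

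$$z_j=y[x]\quad\text{and, if }j\ge1,\quad z_{j-1}\ne\Pi_{j-1}(x_{>j-1},y)[x].$$

A final element of cost $1$ covers the users with $z_p\ne Y_p[x]$. The stream lists layers $0,\dots,p$ and then the final element. We have $n=\Theta(N)$.

Call an element of layer $j$ *true* if $y=Y_j$, and call the final element true as well. The true elements cover all users. Indeed, if $j$ is the largest index with $z_j\ne Y_j[x]$, the next layer or the final element covers the user. If there is no such index, layer $0$ does. Hence $\mathsf{opt}\le(p+2)N$.

Call the $N$ users with $z_j=Y_j[x]$ for all $j$ *critical*. A successful output $S$ costs at most $qN/4$. It misses at most $\epsilon T\le N/2$ users, so it covers at least $N/2$ critical ones. Replace $S$ by $\emptyset$ whenever it costs more than $qN/4$.

True elements outside layer $0$ cover no critical user. Any other element $v$ outside layer $0$ covers at most $c(v)/q$ of them, because distinct affine maps agree on at most a $1/q$ fraction of their domain. For layer $0$, apply Lemma 4 to a uniform site $x$ and the list of labels that $S$ selects there. If the memory is a sufficiently small constant times $NQ$, the sum of square roots is at most $1/20$.

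The expected number of critical users covered is then at most $\mathbb E\,c(S)/q+N/20\le0.3N$. By Markov's inequality the success probability is at most $0.6$, a contradiction. So the memory is $\Omega(NQ)=\Omega(n^{1+1/p})$. Padding with isolated users handles the other values of $n$. □

### 5.3 A Gadget for the Exact Ratio

From now on, $\rho=\epsilon^{1/r}$, $b=1/\rho-1$ and $\beta=\beta_r(\epsilon)=rb$. Fix a finite alphabet $\Sigma_0$, an integer $\ell$, and $\theta<1$ with $1/\theta$ a positive integer. A *word* is a nonempty string over $\Sigma_0$ of length at most $\ell$.

A *frame* consists of a uniform start $i_0\in[\ell]$ and bits $\chi(i,d)$ of mean $\theta$, for $i\in[\ell]$ and $d\in\Sigma_0$, all independent. It *accepts* the word $d_1\dots d_i$ if

$$i_0\le i,\qquad\chi(i,d_i)=1,\qquad\chi(i',d_{i'})=0\ \text{ for }i_0\le i'<i.$$

The *age* of this acceptance is $i-i_0+1$. A word is accepted with probability at most $1/\ell$, and at most one of its prefixes is accepted.

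Take an independent frame for every tuple of fewer than $r$ words, including the empty tuple. Represent all these frames on one finite uniform probability space $\Omega$. The event $A(w_1,\dots,w_r)$ says that, for every $s$, the frame of $(w_1,\dots,w_{s-1})$ accepts $w_s$. Thus

$$\Pr[A(w_1,\dots,w_r)]\le\ell^{-r}.\tag{6}$$

Consider the ordered $\ell$-ary tree of depth $r$, and write $a|s$ for the depth-$s$ ancestor of a leaf $a$. A *key* assigns a letter $d_\sigma\in\Sigma_0$ to each non-root node $\sigma$. The *true word* $w_\sigma$ lists the letters of the earlier siblings of $\sigma$, followed by $d_\sigma$. The *true event* of leaf $a$ is $A_a=A(w_{a|1},\dots,w_{a|r})$. These events are disjoint; let $A^*$ be their union.

An event $A(w_1,\dots,w_r)$ is a *near miss* if there are a leaf $a$ and a depth $s$ such that $w_i=w_{a|i}$ for $i<s$, and $w_s$ differs from $w_{a|s}$ exactly in its last letter. The words after $w_s$ are arbitrary.

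**Lemma 5.** *For every $\zeta>0$ there are $\theta$ and $\ell$ such that, for every alphabet and key:*

- *(i) $\Pr[A^*]\ge1-\zeta$, and this probability does not depend on the key;*
- *(ii) the union of any $m$ near misses has probability at most*
$$1-\epsilon-\rho\epsilon\big(\beta-(1+\zeta)m\ell^{-r}\big)+\zeta.$$

*Proof.* Let $\lambda=1/(1+b\theta)$. A geometric variable $G$ with $\Pr[G=i]=\theta(1-\theta)^{i-1}$, $i\ge1$, satisfies

$$\mathbb E\lambda^G=\rho,\qquad\mathbb E[G\lambda^G]=\rho^2/(\theta\lambda).$$

On $A^*$, let $t_1,\dots,t_r$ be the ages in the true event that occurs, and put $W=\lambda^{t_1+\dots+t_r}$. Outside $A^*$ put $W=0$. The probability that $A^*$ occurs with given ages is

$$\prod_{s=1}^r\frac{\max\{\ell-t_s+1,0\}}{\ell}\,\theta(1-\theta)^{t_s-1}.$$

This depends on neither the key nor the alphabet, and it increases to a product of geometric laws as $\ell\to\infty$. This proves (i) for large $\ell$. With $0\ln0=0$, it also gives

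$$\mathbb EW\to\epsilon,\qquad\mathbb E[-W\ln W]\to r\rho^{r+1}\frac{(1+b\theta)\ln(1+b\theta)}{\theta}\ge\rho\epsilon\beta.\tag{7}$$

Next we claim that every near miss $A$ satisfies

$$\mathbb E[W\mathbf 1_A]\le\frac{\rho\epsilon}{\lambda\ell^r}.\tag{8}$$

Suppose $A$ deviates at depth $s$, in position $i$, with letter $d$. We bound the factor contributed by each depth.

- At each depth before $s$, the event $A$ and the true event accept the same word in the same frame. Summing over the start gives a factor at most $\rho/\ell$.
- At depth $s$, the first $u=i-i_0$ bits of the true letters are zero, and $\chi(i,d)=1$. The true acceptance takes place at a position $i+u'-1$ with $u'\ge1$, and has age $u+u'$. The factor is at most
$$\frac1\ell\sum_{u\ge0}\theta(1-\theta)^u\lambda^u\sum_{u'\ge1}\theta(1-\theta)^{u'-1}\lambda^{u'}=\frac{\rho^2}{\lambda\ell}.$$
- At each later depth, $A$ and the true event use different frames. These contribute at most $1/\ell$ and $\rho$, whatever the earlier acceptance positions were.

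Multiplying the factors proves (8).

Call the frames used by true events *true frames*. Let $\mathcal G$ consist of their starts and of their bits at the true letters. It determines $W$. Group the $m$ near misses by the node and the letter of their deviation. Given $\mathcal G$, a group depends only on its own bit $\chi(i,d)$ and on frames whose index extends its deviating tuple of words. These frames are not true, and different groups use different ones.

So the groups are conditionally independent, and the union of each has conditional probability at most $\theta$. Put $Y=\sum_A\Pr[A\mid\mathcal G]$, summed over the $m$ near misses. Since $1-z\ge e^{-z/(1-\theta)}$ on $[0,\theta]$, the conditional probability that none occurs is at least

$$e^{-Y/(1-\theta)}\ge W-W\ln W-\frac{WY}{1-\theta}.$$

The last inequality is the tangent bound for $e^{-z}$ at $z=-\ln W$, and is trivial if $W=0$. Take expectations and use (7) and (8). Choosing $\theta$ with $1/((1-\theta)\lambda)\le1+\zeta$, and then $\ell$ large, proves (ii). □

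### 5.4 Proof of Theorem 2

We place a copy of the gadget at many sites. We then show that almost everything the algorithm buys is a near miss.

Assume $\delta<\beta$, since otherwise the claim is trivial. Choose $\zeta>0$ with $(\beta+5)\zeta<\rho\epsilon\delta$, and take $\theta,\ell$ from Lemma 5. The stream has $t$ *epochs*, where $t=1$ for set streams and $t=\lceil\beta/\zeta\rceil$ for edge streams.

**Scales.** Number the nodes of the tree $1,\dots,J$ in postorder, and let $j(\sigma)$ be the number of $\sigma$. A node precedes its parent and every leaf in the subtree of a later sibling.

Fix a power of two $D_0\ge\max\{2,2\beta/\zeta\}$. Let $D_1$ be a power of two tending to infinity. For $j=1,\dots,J$, define the following in turn.

- $\Sigma_j$ is the field of order $D_j$, and $\Sigma_0$ is the field of order $D_0$.
- $\pi_j:\Sigma_j\to\Sigma_{j-1}$ is a fixed surjective $\mathbb F_2$-linear map.
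- $H_j$ is the list of the maps $y\mapsto\pi_j(\alpha y)$, $\alpha\ne0$, each repeated $D_j^{t(r+1)}$ times.
- $N_j=|H_1|\cdots|H_j|$, and $D_{j+1}$ is the least power of two that is at least $D_1N_j$.

Each map in $H_j$ sends a uniform label to a uniform label. Two distinct labels collide under a random member of $H_j$ with probability at most $1/D_{j-1}$.

A *site* is a tuple $x=(h_1,\dots,h_J)$ of entries of these lists. The number of sites is $N=N_J$, and $N\le D_1^{C}$ for a constant $C$. A *$j$-block* consists of the $N_j$ sites with a given suffix $x_{>j}$. At site $x$, a label $y\in\Sigma_j$ projects to scale $i\le j$ as

$$y{\downarrow}_i=h_{i+1}\circ\dots\circ h_j(y).$$

**Hidden labels.** Make the following choices independently for each epoch. Choose a root label $Y_{\rm root}\in\Sigma_J$. It is uniform for edge streams and is fixed to $0$ for set streams. For each non-root node $\sigma$ with $j=j(\sigma)$, choose a uniform table $\Pi_\sigma$ that maps pairs $(x_{>j},y)$ with $y\in\Sigma_{j+1}$ to $\Sigma_j$. Its number of entries is

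$$(N/N_j)D_{j+1}\ge ND_1.\tag{9}$$

Define

$$Y_\sigma(x)=\Pi_\sigma\big(x_{>j},\,Y_{\mathrm{parent}(\sigma)}(x){\downarrow}_{j+1}\big).$$

This label is constant on $j$-blocks. The key at site $x$ is $d_\sigma=Y_\sigma(x){\downarrow}_0$.

**The instance.** There is a copy of $\Omega$ for each epoch and site, and the points of these copies are the users. An element consists of a leaf $a$, a $j$-block with $j=j(a)$, and *guesses* $y_0,\dots,y_r\in\Sigma_j$ for each epoch. Its cost is $N_j$. For set streams we include only elements with $y_0=0$.

A guess $y_s$ is *right* if $y_s=Y_{a|s}(x){\downarrow}_j$. This condition is the same at all sites of the block. An element is *alive* in an epoch if its root guesses $y_0$ in all earlier epochs were right.

In each epoch, an alive element covers an event $A(w_1,\dots,w_r)$ at every site $x$ of its block, and other elements cover nothing. The word $w_s$ lists the letters

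$$\Pi_\sigma\big(x_{>j(\sigma)},\,y_{s-1}{\downarrow}_{j(\sigma)+1}\big){\downarrow}_0$$

for the earlier siblings $\sigma$ of $a|s$, followed by $y_s{\downarrow}_0$. The projections are defined because $j(\sigma)<j(a)$. If $y_{s-1}$ is right, then $w_s$ agrees with the true word of $a|s$, except possibly in its last letter.

The edges arrive epoch by epoch. Within an epoch they arrive by leaves from left to right, grouped by element. For $t=1$ this is a set stream. Each leaf has at most $(N/N_j)D_j^{t(r+1)}\le N$ elements and $|\Omega|$ is constant, so $n=\Theta(N)$. We take $\gamma=1/(2C)$, which makes the memory $O(N\sqrt{D_1})$.

Set $T=tN|\Omega|\Pr[A^*]$. For each leaf and block, take the element whose guesses are all right. These elements cover $A^*$ in every copy, so $\mathsf{opt}\le\ell^rN$. A successful output $S$ therefore satisfies

$$c(S)\le(\beta-\delta)\ell^rN.\tag{10}$$

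Replace $S$ by $\emptyset$ whenever (10) fails.

**The algorithm rarely guesses a leaf label.** Fix an epoch and a leaf $a$. Condition on all random choices except this epoch's root label and its tables $\Pi_{a|r},\dots,\Pi_{a|1}$.

The table $\Pi_{a|s}$ affects only this epoch's edges for leaves in the subtrees of later siblings of $a|s$. These parts of the stream are disjoint and occur in the order $s=r,\dots,1$. In an edge stream, the root label affects only later epochs.

We are thus in the setting of Lemma 4. Player $i<r$ holds $\Pi_{a|(r-i)}$, and for edge streams one more player holds the root label. In both models there are $p+1$ players. The uniformity condition holds for a uniform site $x$, since projections preserve uniform labels.

Let $\mathcal L(x)$ be the set of this epoch's guesses $y_r$ among the elements of $S$ with leaf $a$ whose block contains $x$. Its average size is at most $c(S)/N\le\beta\ell^r$. By Lemma 4 and (9),

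$$\Pr[Y_a(x)\in\mathcal L(x)]\le\beta\ell^r/D_1+O(D_1^{-1/4})=o(1).$$

By Markov's inequality, with probability $1-o(1)$, the event $Y_a(x)\in\mathcal L(x)$ occurs for at most a $\zeta$ fraction of the triples (epoch, leaf, site). Assume that this is so.

**Counting the covered users.** Consider an element of $S$, an epoch in which it is alive, and a site of its block. The event covered there is a near miss, except in the following three cases. We use (6) and (10) to bound the fraction of all users that each case can cover.

1. *The root guess is wrong.* This never happens in a set stream. In an edge stream it happens in at most one such epoch per element, since the element is not alive afterwards. The fraction is at most $c(S)\ell^{-r}/(tN)\le\beta/t\le\zeta$.
2. *All guesses of the epoch are right.* Then the event is the true event $A_a$, and $Y_a(x)\in\mathcal L(x)$. Counting each true event once, the fraction is at most $\zeta$.
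3. *The first wrong guess is $y_s$ with $s\ge1$, but $y_s{\downarrow}_0=d_{a|s}$.* The maps $h_1,\dots,h_j$ are independent and uniform over the block. So this happens on at most a $\sum_{i<j}1/D_i\le2/D_0$ fraction of its sites. The fraction of users is at most $2\beta/D_0\le\zeta$.

The average number of near misses per copy of $\Omega$ is at most $c(S)/N\le(\beta-\delta)\ell^r$. Averaging Lemma 5(ii) over the copies and adding the three cases gives

$$\frac{f(S)}{tN|\Omega|}\le1-\epsilon-\rho\epsilon\delta+(\beta+4)\zeta<1-\epsilon-\zeta\le\frac{(1-\epsilon)T}{tN|\Omega|}.$$

The algorithm therefore succeeds with probability $o(1)$, a contradiction. □

### 5.5 Budgeted Maximum Coverage

In this problem we maximize coverage subject to $c(S)\le B$.

**Corollary 1.** *Let $\alpha_r=1-(r/(r+1))^r$, and let $\delta>0$ be a small constant. There are $\gamma,\delta'>0$ such that:*

- *no $p$-pass algorithm with $O(n^{1+\gamma})$ bits achieves ratio $\alpha_r+\delta$ with probability $2/3$, even if $c_{max}\le\delta'B$;*
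- *if $c_{max}\le\delta'B$, a $p$-pass algorithm with $\tilde O(n)$ memory achieves ratio $\alpha_r-\delta$ with high probability.*

*Proof.* The function $\beta_r$ is strictly decreasing, and $\beta_r(1-\alpha_r)=1$. For the first claim, apply Section 5.4 with $\epsilon=1-\alpha_r-\delta$ and cost slack $\beta_r(\epsilon)-1>0$, and set $B=\ell^rN$. Value $T$ is attainable within this budget, but the algorithm fails to reach $(1-\epsilon)T$. All costs are at most $N_{J-1}=o(B)$.

For the second claim, take $\epsilon=1-\alpha_r+\delta/2$ and $\delta'=(1-\beta_r(\epsilon))/2$. Run the algorithm of Theorem 1 with slack $\delta'$, in parallel for all powers $T\in[1,n]$ of $1+\delta/2$. The test in its step 4 is valid even when $T>f(V)$. By part (a), every $T$ not exceeding the optimal value yields a set within the budget. Return the set within the budget that was found for the largest $T$. Its ratio is at least $(1-\epsilon)/(1+\delta/2)\ge\alpha_r-\delta$. □

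Since $\alpha_r<1-1/e$, no constant number of passes reaches $1-1/e$ with near-linear memory and general costs.

## 6 Conclusion

For sums of concave functions of linear loads, with polynomially bounded integer costs and weights, the best $p$-pass cost ratio in near-linear memory is $r(\epsilon^{-1/r}-1)$ when $\epsilon\le3^{-r}$. Here $r=p+1$ for set streams and $r=p$ for edge streams. Coverage is already the hardest case.

Three questions remain. For $\epsilon>3^{-r}$, individual expensive elements leave an additive gap of up to one between our bounds. The exponent $\gamma$ in Theorem 2 is small, and we do not know whether the exact constant persists up to the memory bound of Theorem 3. Finally, the lower bounds use coverage, so revenue functions with exponents bounded away from zero may admit better ratios.

## References

1. Assadi, S., Sundaresan, J.: Settling the pass complexity of streaming set cover. In: STOC (2026). arXiv:2610.01007
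2. Bateni, M., Esfandiari, H., Mirrokni, V.: Almost optimal streaming algorithms for coverage problems. In: SPAA (2017). arXiv:1610.08096
3. Chakrabarti, A., Wirth, A.: Incidence geometries and the pass complexity of semi-streaming set cover. In: SODA (2016). arXiv:1507.04645
4. Crawford, V.: Scalable bicriteria algorithms for non-monotone submodular cover. In: AISTATS, pp. 9517–9537 (2023)
5. Emek, Y., Rosén, A.: Semi-streaming set cover. In: ICALP (2014). arXiv:1404.6763
6. Feldman, M., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: The one-way communication complexity of submodular maximization with applications to streaming and robustness. Journal of the ACM **70**(4) (2023)
7. Hajiaghayi, M., Mittal, D., Monemizadeh, M.: Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684 (2026)
8. Khuller, S., Moss, A., Naor, J.: The budgeted maximum coverage problem. Information Processing Letters **70**(1), 39–45 (1999)
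9. McGregor, A., Vu, H.T.: Better streaming algorithms for the maximum coverage problem. In: ICDT (2017). arXiv:1610.06199
10. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM Journal on Computing **22**(1), 211–219 (1993)
11. Norouzi-Fard, A., Bazzi, A., Bogunovic, I., El Halabi, M., Hsieh, Y.P., Cevher, V.: An efficient streaming algorithm for the submodular cover problem. In: NeurIPS (2016)
12. Norouzi-Fard, A., Tarnawski, J., Mitrović, S., Zandieh, A., Mousavifar, A., Svensson, O.: Beyond 1/2-approximation for submodular maximization on massive data streams. In: ICML (2018)
13. Ran, Y., Zhang, Z., Tang, S.: Improved parallel algorithm for minimum cost submodular cover problem. In: COLT, pp. 3490–3502 (2022)
14. Tran, T.D., Pham, C.V., Trung, D.P., Nguyen, U.T.: Improved streaming algorithm for minimum cost submodular cover problem
15. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica **2**(4), 385–393 (1982)
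16. Yehudayoff, A.: Pointer chasing via triangular discrimination. Combinatorics, Probability and Computing **29**(4), 485–494 (2020)
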